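# Different Primal and Dual Step Sizes in the Homogeneous and Self-Dual Algorithm: A False Verdict and Its Repair

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu, Hung and Ye proposed a rescaling update that lets the homogeneous and self-dual linear programming (LP) algorithm take different primal and dual step sizes. We ask whether the algorithm still distinguishes solvable problems from unsolvable ones. For the predictor-corrector algorithm with separate corrector steps, it does not. For every fraction in their ratio test, including 0.99995, we give a solvable LP that is declared infeasible at every tolerance, although each iteration ends in the narrow neighborhood. We then show that one lower bound on the direction of the homogeneous variable repairs the algorithm. The predictor may then take any two step sizes between $\Omega(1/\sqrt n)$ and $1/2$ that have bounded ratio and respect the usual neighborhood. For integer data of length $L$, the algorithm reaches accuracy $2^{-O(L)}$, or establishes that no solution exists, in $O(\sqrt nL)$ iterations. It needs no acceptance test and no additional linear solve. Mehrotra's combined direction is not covered by either result.

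**Key words:** Linear programming, homogeneous and self-dual model, different step sizes, infeasibility detection, predictor-corrector algorithm.

## 1 Introduction

We study the pair of linear programs

$$
(LP)\quad \min\{c^Tx: Ax=b,\ x\ge 0\},\qquad (LD)\quad \max\{b^Ty: A^Ty+z=c,\ z\ge0\},
$$

where $A\in R^{m\times n}$ has full row rank. We call (LP) solvable if it has an optimal solution, that is, if both problems are feasible.

The homogeneous and self-dual algorithm of Ye, Todd and Mizuno [13] adds two variables $\tau$ and $\kappa$. It reads its verdict from their ratio: $\kappa/\tau\to0$ for a solvable problem, and $\tau/\kappa\to0$ otherwise. Todd and Ye [11] and Freund [2] give quantitative forms of this rule. For infeasibility detection by other methods, see [4][10].

Xu, Hung and Ye [12] simplified the algorithm and added a device for taking different primal and dual step sizes, as is customary in nonhomogeneous codes [6][7]. Two step sizes produce two values of $\tau$, which they reconcile by rescaling. Their convergence theory, however, assumes a common step size. This leaves a question: *does the verdict survive the rescaling?*

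We know of no earlier analysis of this update. Kojima, Megiddo and Mizuno [5] allow two step sizes in the nonhomogeneous method, under explicit tests that tie the residuals to complementarity. The polynomial versions of that method start from a large point [8]. Cartis [1] gives failures of a different practical device, a Mehrotra-type corrector.

We place the update in the predictor step of the Mizuno-Todd-Ye scheme [9], which is the scheme analyzed in [12], and prove the following.

- The update preserves one monotone quantity: complementarity divided by the *product* of the primal and dual residual factors (Lemma 2).
- It does not preserve the verdict. With the starting point, ratio test and acceptance test of [12], a solvable problem can be declared infeasible (Theorem 5).
- The verdict is restored by imposing $d_\tau\ge-\tau$ in the predictor and $d_\tau\ge0$ in the corrector. For integer data, the $O(\sqrt nL)$ bound then holds for arbitrary step sizes between $\Omega(1/\sqrt n)$ and $1/2$, of bounded ratio, that stay in the neighborhood (Theorem 8).

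In the last result the gap residual is not controlled, so the usual proof is unavailable. We argue instead that the direction makes progress both when complementarity is very large and when the residuals are very small.

## 2 The homogeneous model with two step sizes

Let $N=n+1$, let $e$ be a vector of ones, and write $X=\mathrm{diag}(x)$ and $Z=\mathrm{diag}(z)$. For $w=(y,x,\tau,z,\kappa)$ with $x,\tau,z,\kappa>0$, put

$$
r_P=b\tau-Ax,\quad r_D=c\tau-A^Ty-z,\quad r_G=c^Tx-b^Ty+\kappa,\quad \mu=(x^Tz+\tau\kappa)/N .
$$

The neighborhood $\mathcal N(\beta)$ consists of such points with $\|(Xz,\tau\kappa)-\mu e\|\le\beta\mu$. Every run starts at $w^0=(0,e,1,e,1)$. The Newton direction $d$ of [12] solves

$$
Ad_x-bd_\tau=\eta r_P,\qquad -A^Td_y+cd_\tau-d_z=-\eta r_D, \tag{1}
$$

$$
b^Td_y-c^Td_x-d_\kappa=\eta r_G, \tag{2}
$$

$$
Xd_z+Zd_x=\gamma\mu e-Xz,\qquad \tau d_\kappa+\kappa d_\tau=\gamma\mu-\tau\kappa. \tag{3}
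$$

A predictor has $(\eta,\gamma)=(1,0)$, and a corrector has $(\eta,\gamma)=(0,1)$.

All our steps commute with multiplication of $w$ by a positive scalar, so we assume $\tau=1$ when analyzing a step. We write $\bar\mu=\mu/\tau^2$. In $\mathcal N(1/4)$, the ratio $\kappa/\tau$ lies between $3\bar\mu/4$ and $5\bar\mu/4$.

Put $\hat w=\eta w+d$ and $\nu=\hat\tau$. Then (1) says that $A\hat x=\nu b$ and $A^T\hat y+\hat z=\nu c$, while (2) says that $c^T\hat x-b^T\hat y+\hat\kappa=0$.

**Lemma 1.** *For each real $\nu$, the predictor or corrector system (1), (3) has exactly one solution with $\hat\tau=\nu$. There are numbers $g$ and $Q$, independent of $\nu$, such that*

$$
c^T\hat x-b^T\hat y+\hat\kappa=g-Q\nu,\qquad d_x^Td_z+d_\tau d_\kappa=\nu(g-Q\nu).
$$

*For every $u$ with $Au=b$ and every $v\in c+\mathrm{range}\,A^T$,*

$$
\kappa\le Q\le\kappa+\sum_j\frac{z_j}{x_j}u_j^2+\sum_j\frac{x_j}{z_j}v_j^2 . \tag{4}
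$$

**Proof.** With $\nu$ fixed, we have the usual nonsingular primal-dual system. Its solution is affine in $\nu$, with slope $(y^1,x^1,1,z^1,-\kappa)$ determined by

$$
Ax^1=b,\qquad A^Ty^1+z^1=c,\qquad Zx^1+Xz^1=0.
$$

Let $D=(XZ^{-1})^{1/2}$ and $f=D^{-1}x^1=-Dz^1$. Then $Q=\kappa-(x^1)^Tz^1=\kappa+\|f\|^2$. The projection of $f$ on $\ker AD$ equals that of $-Dv$, and its projection on the orthogonal complement equals that of $D^{-1}u$. This gives (4).

By (1), $\hat x^T\hat z+\hat\tau\hat\kappa=\nu(g-Q\nu)$. For a corrector $d=\hat w$. For a predictor, (3) gives $(d_x)_j(d_z)_j=\hat x_j\hat z_j$ and $d_\tau d_\kappa=\hat\tau\hat\kappa$. □

The Newton direction has $\nu=g/Q$. We define the *truncated direction* by

$$
\nu=\max\{g,0\}/Q .
$$

Both directions satisfy $d_x^Td_z+d_\tau d_\kappa=0$.

**The update**

Let subscripts $P$ and $D$ denote components of $w+\alpha_Pd$ and $w+\alpha_Dd$. Step sizes $\alpha_P,\alpha_D\in(0,1)$ are *admissible* if $x_P,z_D,\tau_P,\tau_D,\kappa_P,\kappa_D$ are positive. The update of [12] is

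$$
\tau^+=\min\{\tau_P,\tau_D\},\qquad x^+=\frac{\tau^+}{\tau_P}x_P,\qquad (y^+,z^+)=\frac{\tau^+}{\tau_D}(y_D,z_D), \tag{5}
$$

with $\kappa^+=\kappa_D$ if $\tau^+=\tau_P$, and $\kappa^+=\kappa_P$ otherwise.

For a predictor, put $a_P=\alpha_P/(1-\alpha_P)$ and $a_D=\alpha_D/(1-\alpha_D)$. Then $\tau_P=(1-\alpha_P)(1+a_P\nu)$, and similarly for $\tau_D$. The normalized residuals keep the form $r_P/\tau=\theta_Pr_P^0$ and $r_D/\tau=\theta_Dr_D^0$, where $\theta_P^0=\theta_D^0=1$ and

$$
\frac{x^+}{\tau^+}=\frac{x+a_P\hat x}{1+a_P\nu},\qquad \theta_P^+=\frac{\theta_P}{1+a_P\nu},\qquad \theta_D^+=\frac{\theta_D}{1+a_D\nu}. \tag{6}
$$

A corrector with common step size $\alpha$ leaves $\mu$ unchanged. It divides $\theta_P$ and $\theta_D$ by $1+\alpha\nu$, and divides $\bar\mu$ by $(1+\alpha\nu)^2$. These recursions define $\theta_P$ and $\theta_D$ even if an initial residual is zero.

Let $M\in\{P,D\}$ be the index of the value of $\kappa$ chosen in (5), so that $\tau_M=\max\{\tau_P,\tau_D\}$. After division of $w^+$ by $\tau^+$, its complementary products are $(X_Pz_D,\tau_M\kappa_M)/(\tau_P\tau_D)$. Hence

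$$
\bar\mu^+=\frac{S}{N\tau_P\tau_D},\qquad S=x_P^Tz_D+\tau_M\kappa_M. \tag{7}
$$

**Lemma 2.** *Take a Newton or truncated predictor with admissible step sizes. Let $\alpha$ be the smaller step size and $\alpha'$ the larger, and put $\omega=\kappa\nu(1-\nu)$. Then*

$$
(1-\alpha')N\bar\mu\le S\le(1-\alpha)N\bar\mu+(\alpha'-\alpha)\max\{\omega,0\}.
$$

*In particular, $\bar\mu/(\theta_P\theta_D)$ is multiplied by at least $1/(1-\alpha)$.*

**Proof.** A common step $\alpha$ gives $S_0=(1-\alpha)N\bar\mu$. By symmetry assume $\alpha_P=\alpha'>\alpha=\alpha_D$.

We have $d_\tau d_\kappa=\omega\le\kappa/4$ and $d_x^Td_z=-\omega$. Multiplying the $j$th equation of (3) by $(d_x)_j/x_j$ and summing gives $z^Td_x\le\omega$. Likewise $x^Td_z\le\omega$. Since $z^Td_x+x^Td_z=-x^Tz$, it follows that

$$
-x^Tz-(1+\alpha)\omega\le d_x^Tz_D\le(1-\alpha)\omega .
$$

If $M=D$, then $(S-S_0)/(\alpha'-\alpha)=d_x^Tz_D$. If $M=P$, then $\nu\ge1$ and $\omega\le0$, and this quotient equals $d_x^Tz_D-\kappa+(\alpha'+\alpha)\omega$. In both cases it lies between $-x^Tz-\kappa=-N\bar\mu$ and $\max\{\omega,0\}$, which proves the bounds.

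By (6) and (7), the multiplier in the last assertion is $S/[(1-\alpha)(1-\alpha')N\bar\mu]$. □

**Lemma 3.** *The following hold for Newton and truncated directions.*

i. *From $\mathcal N(1/4)$, any predictor step sizes in $(0,1/(20\sqrt N)]$ are admissible, and (5) gives a point of $\mathcal N(1/2)$.*

ii. *From $\mathcal N(1/2)$, a full corrector step gives a point of $\mathcal N(1/4)$.*

**Proof.** Let $p=(X^{-1}d_x,d_\tau/\tau)$ and $q=(Z^{-1}d_z,d_\kappa/\kappa)$. For a predictor, $p+q=-e$, and orthogonality gives

$$
\|p\|^2+\|q\|^2\le4N/3. \tag{8}
$$

The steps in (i) therefore preserve positivity. The vector $(X_Pz_D,\tau_M\kappa_M)$ differs from $(Xz,\tau\kappa)$ in norm by at most

$$
\tfrac54\mu\left(\tfrac1{20}\sqrt{8/3}+\tfrac1{600}\right)<0.11\mu.
$$

Its mean is at least $0.89\mu$, and its distance from its mean is at most $0.36\mu$. This proves (i).

Part (ii) is the corrector estimate of [9], whose proof uses only (3) and orthogonality. □

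## 3 A solvable problem that is declared infeasible

The ratio test of [12], with fraction $\sigma$, takes $\alpha_P$ to be $\sigma$ times the largest step keeping $(x,\tau,\kappa)$ nonnegative. It defines $\alpha_D$ in the same way from $(z,\tau,\kappa)$. A longer primal step is accepted if $z^Td_x\le0$.

Fix $\bar\sigma\in(0,1)$, an integer $m\ge10^6/(1-\bar\sigma)$, and $n=m+9999$. Consider the solvable problem

$$
(E)\qquad \min\ e^Tx\quad\text{subject to}\quad x_1=2500,\quad x_2=\dots=x_m=0,\quad x\ge0 .
$$

We study all runs in which iteration $k$ does the following.

1. Take a Newton predictor, with the ratio test for some fraction $\sigma^k\in(0,\bar\sigma]$ and with the update (5).
2. Take Newton correctors with common step sizes that preserve positivity, ending at a point $w^{k+1}\in\mathcal N(1/4)$.

If $\sigma^k\le1/(20\sqrt N)$, one corrector suffices in Step 2.

For larger fractions, finitely many damped correctors suffice. Indeed, a corrector step $\alpha$ changes the product vector $\pi$ into $(1-\alpha)\pi+\alpha\mu e+\alpha^2\delta$, where $\|\delta\|\le\|\pi-\mu e\|^2/(2\min_j\pi_j)$. The choice $\alpha=\min\{1,\mu/(8\|\delta\|)\}$ keeps $\min_j\pi_j$ and $\alpha$ bounded below. It also contracts the excess of $\|\pi-\mu e\|$ over $\mu/8$ by the factor $1-\alpha$.

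Normalize $\tau=1$ and write $\theta=\theta_P$. Since $r_D^0=0$, every iterate satisfies

$$
x_1=2500-2499\theta,\qquad x_j=\theta\quad(2\le j\le m),\qquad z_j=1\quad(j>m).
$$

Define

$$
U=\frac{\kappa+\sum_{j>m}x_j}{\bar\mu},\qquad V=\frac{2500z_1}{\bar\mu},\qquad G=U+V,\qquad R=\theta G .
$$

Initially $R=12500$. In view of (1), equation (2) reads

$$
\hat\kappa+\sum_{j>m}\hat x_j+2500\hat z_1=0. \tag{9}
$$

A Newton corrector therefore divides the normalized quantity $\bar\mu G$ by $1+\alpha\nu$, and leaves $R$ unchanged.

**Lemma 4.** *Suppose $w\in\mathcal N(1/4)$ and $R\ge12500$. Then $\theta\ge0.999$. The predictor with fraction $\sigma\le\bar\sigma$ passes the acceptance test and satisfies*

$$
1<\alpha_P/\alpha_D<5.1,\qquad R^+\ge12500,\qquad \mu^+\le(1-\sigma/2)\mu,\qquad \frac{\bar\mu^+}{(\theta^+)^2}\ge\frac1{1-\sigma/6}\,\frac{\bar\mu}{\theta^2}.
$$

**Proof.** The number $U$ is a sum of $10^4$ normalized products, so $9975\le U\le10025$. Since $x_1>0$, we have $\theta<2500/2499$. Thus $G\ge12495$ and $V\ge2470$.

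Put $t=2500/x_1$. Then $V/t=x_1z_1/\bar\mu\in[3/4,5/4]$. Hence $t\ge1976$, $\theta\ge0.999$ and $G/V<5.1$.

By (1) and (3), the relative components of the predictor are as follows.

| pair | primal component | dual component |
|---|---|---|
| $(x_1,z_1)$ | $\nu t-1$ | $-\nu t$ |
| $(x_j,z_j)$, $2\le j\le m$ | $-1$ | $0$ |
| $(x_j,z_j)$, $j>m$ | $-\nu$ | $\nu-1$ |

Also $d_\tau=\nu-1$ and $d_\kappa=-\nu\kappa$. Equation (9) gives $\nu=G/(U+Vt)$. Consequently,

$$
1<\nu t<5.1,\qquad 0<\nu<0.003,\qquad G\nu\le\tfrac54(G/V)^2<33 .
$$

The ratio test gives $\alpha_P=\sigma$ and $\alpha_D=\sigma/(\nu t)$. The second row of the table makes $z^Td_x$ negative, so the longer primal step is accepted. Moreover $\tau_P<\tau_D\le1-\sigma/6$.

The table, Lemma 2 and the choice of $m$ give

$$
(1-\sigma)N\le S/\bar\mu\le(1-\sigma)N+\sigma(U+6)\le(1-\sigma)N(1+\sigma/50). \tag{10}
$$

Since $\mu^+=(\tau_P/\tau_D)S/N$, the bound on $\mu^+$ follows. Since $\theta^+=\theta(1-\sigma)/\tau_P$, the ratio $\bar\mu/\theta^2$ is multiplied by at least $\tau_P/[(1-\sigma)\tau_D]\ge1/\tau_D$.

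It remains to bound $R^+$. From the table, (7) and (10),

$$
R^+\ge\frac{\theta B}{1+\sigma/50},\qquad B=\frac{\tau_D(1-\sigma\nu)}{\tau_P}U+(1-\sigma)V .
$$

We have

$$
\tau_D(1-\sigma\nu)\ge1-\alpha_D-\sigma\nu=\tau_P+\sigma\left(1-\frac1{\nu t}-2\nu\right)
$$

and

$$
G\left(1-\frac1{\nu t}-2\nu\right)=U\left(1-\frac1t\right)-2G\nu\ge9900 .
$$

Also $G\tau_P\le(1-\sigma)G+33$. Therefore

$$
B\ge(1-\sigma)G+\sigma U\left(1+\frac{9900}{(1-\sigma)G+33}\right).
$$

If $(1-\sigma)G\ge13000$, then $\theta B\ge12987$. Otherwise $\theta B\ge(1-\sigma)12500+17000\sigma$. In either case $\theta B\ge12500(1+\sigma/50)$. □

Correctors preserve $R$, $\mu$ and $\bar\mu/\theta^2$. Induction on Lemma 4 gives our first theorem.

**Theorem 5.** *Every run of Steps 1 and 2 on the solvable problem (E) passes all acceptance tests and satisfies*

$$
\theta_P^k\ge0.999,\qquad \mu^k\le\prod_{i<k}(1-\sigma^i/2),\qquad \frac{\tau^k}{\kappa^k}\le2\prod_{i<k}(1-\sigma^i/6).
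$$

*In particular, if the fractions are bounded below, both $\mu^k$ and $\tau^k/\kappa^k$ tend to zero linearly.*

The code of [12] declares infeasibility when $\mu<10^{-14}$ and $\tau/\kappa<10^{-8}$. With fraction 0.99995, the runs above meet this criterion within 105 iterations. They never meet the optimality criterion of [12]. Indeed, at each normalized iterate $e^Tx\ge0.999(m-1)$ and $b^Ty=2500(1-z_1)$, so $|c^Tx-b^Ty|>1+|b^Ty|$.

With common step sizes the outcome is different. By (9), the unnormalized quantity $\kappa+\sum_{j>m}x_j+2500z_1$ then stays equal to $12500\mu$. Thus $\tau\ge6\times10^{-5}$ at every iterate in $\mathcal N(1/4)$, and $\kappa/\tau\to0$ as $\mu\to0$.

The failure has a simple source. Each predictor in Lemma 4 has $\nu>0$ and reduces $\theta_P$. The correctors undo this progress by taking $\nu<0$. Truncation forbids exactly that.

## 4 The truncated $O(\sqrt nL)$-iteration algorithm

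**Truncated homogeneous algorithm**

Given $\rho\ge1$, start at $w^0$ and repeat for $k=0,1,\dots$

1. Compute the truncated predictor at $w^k$.
2. Choose admissible $\alpha_P^k,\alpha_D^k\le1/2$, the larger at most $\rho$ times the smaller, such that (5) gives a point $w^+\in\mathcal N(1/2)$.
3. Take a full truncated corrector step from $w^+$ to obtain $w^{k+1}\in\mathcal N(1/4)$.

Lemma 3 shows that the algorithm is well defined. Put

$$
T^k=\sum_{i<k}\min\{\alpha_P^i,\alpha_D^i\}.
$$

Since $\nu\ge0$, neither $\theta_P$ nor $\theta_D$ ever increases, and correctors do not increase $\bar\mu$. The ratio of $a_P$ to $a_D$ lies in $[1/(2\rho),2\rho]$. Hence (6) and Lemma 2 give

$$
\theta_P^k\ge(\theta_D^k)^{2\rho},\qquad \theta_D^k\ge(\theta_P^k)^{2\rho},\qquad \exp(T^k)\,\theta_P^k\theta_D^k\le\bar\mu^k\le\exp(4\rho T^k). \tag{11}
$$

For the last bound, note that one iteration multiplies $\bar\mu$ by at most

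$$
(1+\alpha'/4)/(1-\alpha')^2\le\exp(4\alpha')<8,
$$

where $\alpha'$ is the larger step size.

From now on the data are integers of total length $L\ge n$. The letter $H$ denotes a number between $1$ and $2^{O(L)}$ that depends only on the data and may increase from line to line. We use two consequences of Cramer's rule.

- *Lifting.* Given an index set $K$ and $u\in\ker A$, there is $u'\in\ker A$ with $u'_K=u_K$ and $\|u'\|_\infty\le H\|u_K\|_\infty$. The same holds in $\mathrm{range}\,A^T$.
- *Size.* The basic solutions and points of maximal support used below can be chosen with their nonzero entries in $[1/H,H]$.

If $x'$ is primal feasible and $z'$ is a feasible dual slack, every normalized point of the run satisfies

$$
x-\theta_Pe-(1-\theta_P)x'\in\ker A,\qquad z-\theta_De-(1-\theta_D)z'\in\mathrm{range}\,A^T. \tag{12}
$$

**Progress when complementarity is large**

Suppose (LP) is solvable, and fix basic optimal solutions $x^*$ and $z^*$. By the Goldman-Tucker theorem [3], the indices have a partition $(I,J)$ such that $J$ is the support of a nonnegative vector in $\ker A$, and $I$ is the support of a nonnegative vector in $\mathrm{range}\,A^T$.

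Let $W_I=\{u_I:u\in\ker A\}$. For $\lambda\ge0$, the set

$$
\{\xi\ge0:\ \xi\in e+\lambda x_I^*+W_I\}
$$

is bounded and contains a positive point. Let $\xi(\lambda)$ be its analytic center. The vector of reciprocals of $\xi(\lambda)$ is orthogonal to $W_I$. Define

$$
f_P(\lambda)=\sum_{j\in I}x_j^*/\xi_j(\lambda)\ge0.
$$

For $\xi=\xi(\lambda)$ and $\xi^+=\xi(\lambda^+)$, orthogonality gives

$$
\sum_{j\in I}\frac{(\xi_j^+-\xi_j)^2}{\xi_j\xi_j^+}=(\lambda^+-\lambda)\,\bigl(f_P(\lambda)-f_P(\lambda^+)\bigr). \tag{13}
$$

Thus $f_P$ is nonincreasing. Orthogonality also gives $\sum_{j\in I}1/\xi_j(0)=|I|$, so $f_P(0)\le H$.

Define $f_D$ symmetrically from $J$, $z^*$ and $\mathrm{range}\,A^T$. At a point of the run, evaluate $f_P$ at $1/\theta_P-1$ and $f_D$ at $1/\theta_D-1$, and put

$$
\Phi=\ln\left[\theta_P\theta_D(\theta_P+f_P)(\theta_D+f_D)\right].
$$

This potential never increases. Its initial value is at most $O(L)$, and $\Phi\ge2\ln(\theta_P\theta_D)$.

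**Lemma 6.** *Suppose (LP) is solvable. There is $H_0=2^{O(L)}$ such that every iteration with $\bar\mu^k\ge H_0$ satisfies*

$$
\min\{\alpha_P^k,\alpha_D^k\}\le432\rho\,(\Phi^k-\Phi^{k+1}).
$$

**Proof.** We choose $H_0$ to be a sufficiently large multiple of the numbers $H$ below. In this proof the point $w^+$ after the predictor is also normalized.

Admissibility gives $\alpha_P\nu,\alpha_D\nu<1$. Hence $\tau_P,\tau_D<2$ and $a_P\nu,a_D\nu<2$. By Lemma 2, $\bar\mu^+\ge\bar\mu/8$.

*Step 1: comparison with the centers.* Take inner products of (12) with the two Goldman-Tucker vectors. This gives $x_j\le H$ on $I$ and $z_j\le H$ on $J$. Lifting then gives $x^\infty\in\ker A$ and $z^\infty\in\mathrm{range}\,A^T$ with

$$
x_I^\infty=0,\qquad z_J^\infty=0,\qquad \|x-x^\infty\|_\infty\le H,\qquad \|z-z^\infty\|_\infty\le H.
$$

For $j\in I$ put $\pi_j=x_jz_j^\infty/\bar\mu$ and $\chi_j=x_j/(\theta_P\xi_j)$. Then $\|\pi-e\|\le1/2+H/\bar\mu\le2/3$.

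The vector $x_I/\theta_P-\xi$ lies in $W_I$. Both $z_I^\infty$ and the vector of reciprocals of $\xi$ are orthogonal to $W_I$. Thus $\sum_j(\chi_j-1)(\pi_j/\chi_j-1)=0$. Rearranging and applying the Cauchy-Schwarz inequality,

$$
\sum_j\frac{(\chi_j-1)^2}{\chi_j}\le\sum_j\frac{(\pi_j-1)^2}{\chi_j}\le\frac4{9\min_j\chi_j}.
$$

This gives first $\min_j\chi_j\ge1/3$, and then

$$
1/3\le\chi_j\le3. \tag{14}
$$

The same argument applies at $w^+$ and on the dual side.

*Step 2: a lower bound on $g$.* Let $(\hat x^0,\hat z^0)$ be the predictor solution of Lemma 1 for $\nu=0$. Then

$$
g=(z^*)^T\hat x^0+(x^*)^T\hat z^0+\kappa .
$$

The vectors $\hat x^0-x^\infty$ and $\hat z^0-z^\infty$ are orthogonal, and

$$
Z(\hat x^0-x^\infty)+X(\hat z^0-z^\infty)=Xz-Zx^\infty-Xz^\infty .
$$

The entries on the right are at most $H$ in absolute value. Multiplying by $(XZ)^{-1/2}$ and taking norms gives $|\hat x_j^0-x_j^\infty|/x_j\le H/\bar\mu\le1/4$, and likewise for $z$.

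Therefore $\hat x_j^0\ge3x_j/4-H$ and $\hat z_j^0\ge3z_j/4-H$. Using $x_jz_j,\kappa\ge3\bar\mu/4$ and (14), we obtain

$$
g\ge\tfrac34\left[(z^*)^Tx+(x^*)^Tz\right]+\kappa-H\ge\frac{\bar\mu}6\left(1+\frac{f_P}{\theta_P}+\frac{f_D}{\theta_D}\right). \tag{15}
$$

In particular $\nu=g/Q>0$.

*Step 3: an upper bound on $Q$.* The predictor increases $\lambda=1/\theta_P-1$ by $a_P\nu/\theta_P$. Put

$$
\delta=\frac{\xi^+-\xi}{\lambda^+-\lambda}\in x_I^*+W_I,\qquad E_P=\sum_{j\in I}(\delta_j/x_j)^2 .
$$

Lifting gives $u$ with $Au=b$, $u_I=\delta$ and $\|u\|_\infty^2\le H(1+E_P)$. On $J$ we have $z_j/x_j\le H/\bar\mu$. Hence

$$
\sum_j\frac{z_j}{x_j}u_j^2\le\tfrac54\bar\mu E_P+\frac{H(1+E_P)}{\bar\mu}\le2\bar\mu E_P+\frac{\bar\mu}4 .
$$

Define $E_D$ symmetrically. By (4),

$$
Q\le2\bar\mu(1+E_P+E_D). \tag{16}
$$

Since $z+a_D\hat z>0$, we have $\hat x_j/x_j=1-\hat z_j/z_j<1+1/a_D$. So $x_j+a_P\hat x_j\le4\rho x_j$. By (6) and (14), $\xi_j\xi_j^+\le36\rho x_j^2/\theta_P^2$. Now (13) gives

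$$
a_P\nu E_P\le36\rho\,(f_P-f_P^+)/\theta_P, \tag{17}
$$

and the dual analogue holds as well.

*Step 4: the potential.* Let $\alpha$ be the smaller step size. Combining $g=\nu Q$ with (15), (16) and (17),

$$
\alpha\le12\alpha\nu+432\rho\left(\frac{f_P-f_P^+}{\theta_P+f_P}+\frac{f_D-f_D^+}{\theta_D+f_D}\right).
$$

Since $a_P\nu<2$, we have $\alpha\nu\le2\ln(\theta_P/\theta_P^+)$. Each fraction in parentheses is at most the corresponding $\ln[(\theta+f)/(\theta^++f^+)]$. The corrector does not increase $\Phi$, so the lemma follows. □

**Progress when the residuals are small**

The next lemma does not require interior feasible points.

**Lemma 7.** *Suppose (LP) is solvable. There is $H_1=2^{O(L)}$ such that, if*

$$
\max\{\theta_P^k,\theta_D^k\}\le\frac{\min\{1,\bar\mu^k\}}{20\rho H_1},
$$

*then $\bar\mu^{k+1}\le(1-\alpha/2)\bar\mu^k$, where $\alpha=\min\{\alpha_P^k,\alpha_D^k\}$.*

**Proof.** Put $\theta=\max\{\theta_P,\theta_D\}$, $\Lambda=\max\{1,\bar\mu\}$ and $\zeta=\theta\Lambda/\bar\mu$. The hypothesis says that $\zeta\le1/(20\rho H_1)$.

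Choose feasible $\tilde x$ and $\tilde z$ of maximal support, and let $I'$ and $J'$ be their zero sets. By strict complementarity [3], $I'$ is the support of a nonnegative vector in $\mathrm{range}\,A^T$, and $J'$ is the support of a nonnegative vector in $\ker A$. These vectors are orthogonal, so $I'$ and $J'$ are disjoint. Let $K$ be the set of remaining indices.

Use (12) with $\tilde x$ and $\tilde z$. Inner products with the two vectors just described give

$$
x_j\le H\theta\quad(j\in I'),\qquad z_j\le H\theta\quad(j\in J').
$$

Orthogonality of the two vectors in (12) gives $\tilde z^Tx+\tilde x^Tz\le H\Lambda$. Hence

$$
z_j\le H\Lambda\quad(j\notin I'),\qquad x_j\le H\Lambda\quad(j\notin J').
$$

By lifting, there are $x'$ with $Ax'=b$, and $v\in\mathrm{range}\,A^T$, such that $x'$ vanishes on $I'$, $v$ vanishes outside $I'$, and

$$
\|x-x'\|_\infty\le H\theta,\qquad \|z-v\|_\infty\le H\Lambda.
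$$

Since $x_jz_j\ge3\bar\mu/4$, we get

$$
|x_j'/x_j-1|\le H\zeta\quad(j\notin I'),\qquad |v_j/z_j-1|\le H\zeta\quad(j\in I').
$$

Symmetrically, there are $z'\in c+\mathrm{range}\,A^T$ vanishing on $J'$, and $u\in\ker A$ vanishing outside $J'$, with the corresponding estimates. Thus both $(x'-u)_j/x_j$ and $(z'-v)_j/z_j$ are within $H\zeta$ of $1$ on $K$, and within $H\zeta$ of $0$ elsewhere.

Consider the Newton predictor. Since $\hat x-\nu x'\in\ker A$, we have $v^T\hat x=\nu v^Tx'=0$. Similarly $u^T\hat z=0$. Equation (2) can therefore be written as

$$
(z'-v)^T\hat x+(x'-u)^T\hat z+\hat\kappa=\nu(x')^Tz' .
$$

By (8), the numbers $|\hat x_j/x_j|$, $|\hat z_j/z_j|$ and $|\nu|$ are at most $H$. Substituting $z_j\hat x_j+x_j\hat z_j=x_jz_j$ and $\hat\kappa=(1-\nu)\kappa$ gives

$$
|1-\nu|\left(\kappa+\sum_{j\in K}x_jz_j\right)\le H\zeta\bar\mu .
$$

For a suitable $H_1$, this implies $|1-\nu|\le1/(20\rho)$. In particular, truncation is inactive.

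It follows that $\tau_P\tau_D\ge1-\alpha/10$ and $\omega\le\kappa/(20\rho)$. By (7) and Lemma 2,

$$
\bar\mu^+\le\frac{1-\alpha+\alpha/20}{1-\alpha/10}\,\bar\mu\le(1-\alpha/2)\bar\mu .
$$

The corrector does not increase $\bar\mu$. □

Combining the two regimes gives our second theorem.

**Theorem 8.** *There is an absolute constant $C$ such that every run of the truncated algorithm on integer data of length $L$ has the following properties.*

i. *If (LP) is solvable, $0<\epsilon\le1$ and $T^k\ge C\rho^3(L+\ln(\rho/\epsilon))$, then*

$$
\max\{\theta_P^k,\ \theta_D^k,\ \mu^k/(\tau^k)^2\}\le\epsilon .
$$

ii. *If (LP) is solvable, then $\kappa^k/\tau^k\le\exp(C\rho^3(L+\ln\rho))$ for all $k$.*

iii. *If (LP) is not solvable, then $\kappa^k/\tau^k\ge\exp(T^k-C\rho L)$ for all $k$.*

**Proof.** Suppose (LP) is solvable. Put $\ell=L+\ln(\rho/\epsilon)$ and $\epsilon_1=\epsilon/(160\rho H_1)$.

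The first phase consists of the iterates with $\max\{\theta_P,\theta_D\}>\epsilon_1$. By (11), they satisfy $\theta_P\theta_D\ge\epsilon_1^{3\rho}$. In this phase, therefore, $\Phi\ge-O(\rho\ell)$, and $\bar\mu^k\ge H_0$ as soon as

$$
T^k\ge\ln H_0+3\rho\ln(1/\epsilon_1).
$$

Summing Lemma 6 over the subsequent iterations shows that $T^k=O(\rho^2\ell)$ throughout the first phase. Since step sizes are at most $1/2$, this also holds at the first iterate after it. By (11), $\ln\bar\mu\le O(\rho^3\ell)$ up to that iterate.

From then on, Lemma 7 applies whenever $\bar\mu\ge\epsilon/8$. A further increase of $T^k$ by $O(\rho^3\ell)$ brings $\bar\mu$ below $\epsilon/8$. One iteration multiplies $\bar\mu$ by less than $8$, so it stays below $\epsilon$ thereafter. This proves (i). The same argument with $\epsilon=1$ proves (ii).

Suppose now that the primal problem is infeasible. The linear program

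$$
\min\{\theta\ge0:\ Ax=b-\theta r_P^0,\ x\ge0\}
$$

is feasible and has positive optimal value. This value is at least $1/H$, so $\theta_P^k\ge1/H$. By (11), $\bar\mu^k\ge\exp(T^k)H^{-3\rho}$. Dual infeasibility is symmetric, and (iii) follows. □

For fixed $\rho$ and step sizes $\Omega(1/\sqrt n)$, part (i) gives accuracy $2^{-O(L)}$ in $O(\sqrt nL)$ iterations. For an unsolvable problem, part (iii) shows that the bound in (ii) is violated within $O(\sqrt nL)$ iterations, which establishes that no solution exists.

If the step sizes are only required to lie between $\Omega(1/\sqrt n)$ and $1/2$, then $\rho=O(\sqrt n)$ automatically. The algorithm is then still polynomial, with $O(n^2L)$ iterations.

## 5 Remarks on implementation

**Cost of truncation**

The implementation in [12] treats the homogeneous row and column separately. In the notation of Lemma 1, this amounts to computing the solution for $\nu=0$ and its slope, and then finding $\nu$ from a scalar equation. Truncation changes only that scalar, from $g/Q$ to $\max\{g,0\}/Q$. The potential $\Phi$ and the analytic centers occur only in the proof.

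**Scope of the results**

Both theorems concern separate predictor and corrector steps. The code of [12] uses Mehrotra's combined direction [7], and we prove neither failure nor convergence for it. Problem (E) is large and would be removed by a presolver. It shows that the update can invalidate the stopping rule, but says nothing about how often this happens in practice.

Theorem 8 detects unsolvability through a threshold on $\kappa/\tau$. It does not assert that the iterates supply a Farkas certificate or converge to a strictly complementary solution. We have made no computational experiments.
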